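# The Order of the Stable Gain Range of Distributed LMS Filters Driven by a Travelling Gaussian Signal

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study unnormalized consensus and diffusion least mean squares (LMS) filters whose regressors come from one signal that crosses the network in $\tau$ sampling periods per hop. Stochastic averaging does not see these delays, but they limit the adaptation gain. Take a scalar white Gaussian signal, a graph of radius $r$ about the source with edge weights bounded below, and a coupling proportional to the gain. We prove that the gain range of $L_p$-exponential stability for consensus has exact order $r^{-(\tau-1)/\tau}$ if $\tau>1$, and order one if $\tau\le1$. For adapt-then-combine diffusion the order is $r^{-\tau/(\tau+1)}$ if $\tau\ge1$, and one if $\tau<1$. Under an additional logarithmic restriction on the gain, the stability half extends to cooperatively exciting vector regressors that are finite filters of an independent sub-Gaussian sequence. An example shows that a restriction of this kind is needed.

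*Keywords:* Least mean squares, distributed adaptive filters, $L_p$-exponential stability, propagation delay, cooperative information, random matrix products

## 1. INTRODUCTION

### A. Motivation

In a distributed adaptive filter, every sensor corrects its estimate with its own data and mixes it with the estimates of its neighbors. The adaptation gain $\mu$ sets the tracking speed, so one would like to know how large it may be in a large network.

For temporally white and spatially independent regressors, Tu and Sayed (2012) showed that diffusion inherits mean stability from the individual nodes, whereas consensus may lose it. Hua et al. (2020) allowed delayed messages, and Piggott and Solo (2016) treated diffusion with correlated regressors. The closest work to ours is Xie and Guo (2017), continued in Xie and Guo (2018). Building on the averaging theorem of Guo et al. (1997), they proved $L_p$-exponential stability of consensus LMS for all sufficiently small gains. Their signals may be unbounded and dependent, and need only satisfy a stochastic cooperative information (SCI) condition. For a single recursion, Durmus et al. (2021) gave explicit gain bounds under Markovian noise, and Li and Wu (2026) exhibited dependent designs under which all stationary moments fail.

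The tail and mixing assumptions of Xie and Guo (2017) concern one sensor at a time. Their Lemma 3 combines the sensors by Hölder's inequality, which divides the exponential moment constants by the number $n$ of sensors. This leaves open whether the gain really has to shrink as the network grows. We answer the question for a basic form of dependence in sensor arrays: the sensors receive delayed copies of the same signal.

The gain does have to shrink when the signal is slow enough for the estimation error to keep up with it. One large sample can then amplify the error at many sensors in succession. For a scalar white Gaussian signal on graphs with edge weights bounded below, we determine the stable range up to constant factors. It depends on the radius of the graph rather than on $n$, with an exponent that varies with the propagation speed. For slow signals and a coupling proportional to $\mu$, the range of consensus exceeds that of diffusion by a power of the radius. The ordering found under independence is thus reversed, although the two error equations agree to first order in $\mu$. To our knowledge, these laws are new.

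Several of the tools are borrowed. We expand the error along a random walk, as is done for the parabolic Anderson model, where a walk gains by following a moving catalyst (Gärtner and Heydenreich (2006)). Growth in a moving frame is familiar from Deissler and Kaneko (1987). Our walk is cut into pieces by the last-visit rule of loop erasure (Lawler (1980)), and Lemma 7 is a simple form of estimates in Guo (1994).

Section 2 introduces the filters, and Section 3 the definitions and conditions. The results are stated in Section 4. Sections 5 and 6 contain the two main proofs, and Section 7 lists some open questions.

### B. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|Y\|_{L_p}=(\mathbb E\|Y\|^p)^{1/p}$. The vectors $e_1,\dots,e_m$ form the standard basis of $\mathbb R^m$. The relation $x\asymp y$ means that $x/y$ lies between two positive constants.

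*Graph theory.* The graph has nodes $1,\dots,n$ and a symmetric weight matrix $\mathcal A=\{a_{ij}\}$ with nonnegative entries and unit row sums. Its Laplacian $\mathcal L=I-\mathcal A$ has eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n\le2$. The number of edges on a shortest path from $i$ to $j$ is $\operatorname{dist}(i,j)$.

## 2. PROBLEM FORMULATION

Sensor $i$ observes
$$y_k^i=(\varphi_k^i)^T\theta_k+v_k^i,\qquad \varphi_k^i,\theta_k\in\mathbb R^m .$$
Let $W=I-\kappa\mathcal L$, where $\kappa$ is the coupling. The consensus filter is
$$\hat\theta_{k+1}^i=\sum_lW_{il}\hat\theta_k^l+\mu\varphi_k^i\big[y_k^i-(\varphi_k^i)^T\hat\theta_k^i\big],\tag{1}$$
and the adapt-then-combine diffusion filter is
$$\hat\theta_{k+1}^i=\sum_lW_{il}\Big\{\hat\theta_k^l+\mu\varphi_k^l\big[y_k^l-(\varphi_k^l)^T\hat\theta_k^l\big]\Big\}.\tag{2}$$
Throughout, $0<\nu<1$, $0<\mu\le1$ and $\mu\nu\le\kappa\le1/2$. The algorithm of Xie and Guo (2017) is (1) with $\kappa=\mu\nu$.

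Put
$$F_k^i=\varphi_k^i(\varphi_k^i)^T,\qquad F_k=\operatorname{diag}\{F_k^1,\dots,F_k^n\},\qquad G_k=F_k+\nu(\mathcal L\otimes I_m).$$
The homogeneous equation for the stacked error is $X_{k+1}=H_kX_k$, where
$$H_k=\begin{cases}W\otimes I_m-\mu F_k&\text{for consensus},\\ (W\otimes I_m)(I-\mu F_k)&\text{for diffusion}.\end{cases}\tag{3}$$
Its transition matrix is $\Psi(t,k)=H_{t-1}\cdots H_k$.

## 3. DEFINITIONS AND CONDITIONS

### 3.1 Definitions

*Definition 1.* Let $p\ge1$. A filter is $L_p$-exponentially stable if $\|\Psi(t,k)\|_{L_p}\le M\lambda^{t-k}$ for all $t\ge k\ge0$, with some $M>0$ and $\lambda\in(0,1)$. Its *stable range* $\mu^*$ is the supremum of those $\bar\mu\le1/2$ for which it is stable at every $\mu\in(0,\bar\mu]$.

*Definition 2.* The *walk* $\{x_j\}$ is a Markov chain on the nodes, independent of the signals. Step $j$ leads from $x_j$ to $x_{j+1}$. With probability $1-\kappa$ it is a *stay*, and $x_{j+1}=x_j$. With probability $\kappa a_{x_jl}$ it is a *hop* to $l$, where $l=x_j$ is allowed.

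For consensus, the stays are called *exposed* and $\mu'=\mu/(1-\kappa)$. For diffusion, all steps are exposed and $\mu'=\mu$. In both cases $\mu\le\mu'\le2\mu$.

*Remark 1.* Let $\mathsf E_i$ denote expectation over the walk started from $x_k=i$. Multiplying out (3) gives the $m\times m$ blocks
$$\Psi_{li}(t,k)=\mathsf E_i\Big[\mathbf 1\{x_t=l\}\prod_{\substack{k\le j<t\\ j\text{ exposed}}}\big(I_m-\mu'F_j^{x_j}\big)\Big],\tag{4}$$
with later factors on the left. Since $\mathcal A$ is symmetric, a path has the same weight when read backwards.

*Definition 3.* A number $\tau>0$ is *slow* for consensus if $\tau>1$, and for diffusion if $\tau\ge1$. Otherwise it is *fast*. For slow $\tau$ we set
$$s=\tau-1\ \text{ for consensus},\qquad s=\tau\ \text{ for diffusion}.$$

### 3.2 Conditions

*Condition 1 (**Network topology**).* The graph is connected.

*Condition 2 (**SCI condition**).* For some integer $h\ge1$ and some $\delta>0$,
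$$\sum_{i=1}^n\sum_{j=k}^{k+h-1}\mathbb EF_j^i\ge\delta I_m,\qquad k\ge0 .$$

*Condition 3 (**Travelling signal**).* There are integer delays $d_i\in[0,D]$, with $D$ an integer, such that
$$|d_i-d_l|<\tau\operatorname{dist}(i,l)+1\quad\text{for all }i,l,\tag{5}$$
and
$$\varphi_k^i=\sum_{j=0}^{q-1}A^i(k,j)\,w_{k-d_i-j}+\xi_k^i .$$
Here $A^i(k,j)$ and $\xi_k^i$ are deterministic, with norms at most $b$, where $b\ge1$. The random vectors $w_u$, $u\in\mathbb Z$, are independent and satisfy $\mathbb E\exp(\|w_u\|^2/b^2)\le2$.

*Remark 2.* Condition 3 describes a subclass of the signals in Theorem 1 of Xie and Guo (2017), and includes tapped delay lines. It gives
$$\|F_k^i\|\le z_{k-d_i},\qquad z_u=(q+1)b^2\Big(1+\sum_{j=0}^{q-1}\|w_{u-j}\|^2\Big).\tag{6}$$
There are positive constants $\alpha,K$ and $b_1\ge1$, depending only on $q$ and $b$, with $\mathbb Ee^{\alpha z_u}\le K$ and $\mathbb Ez_u\le b_1$. Within each residue class modulo $q$, the $z_u$ are independent.

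*Remark 3.* Under Conditions 1–3,
$$\sum_{j=k}^{k+h-1}\mathbb EG_j\ge\gamma hI,\qquad k\ge0,\tag{7}$$
holds with $\gamma=\nu\lambda_2\delta/(4b_1nh)$. Indeed, split a stacked vector $x$ into $n$ copies of its mean $\bar x$ and an orthogonal part $x^\perp$. For every $\vartheta\in(0,1]$, the quadratic form of the left side of (7) is at least
$$\vartheta\big(\delta\|\bar x\|^2/2-hb_1\|x^\perp\|^2\big)+h\nu\lambda_2\|x^\perp\|^2 .$$
Take $\vartheta=\nu\lambda_2/(2b_1)$, and use $\|x\|^2=n\|\bar x\|^2+\|x^\perp\|^2$ and $\delta\le nhb_1$. Below, $\gamma\in(0,1]$ is any constant satisfying (7).

*Remark 4.* We say that an exposed step $j$ *reads* the sample $u=j-d_{x_j}$. Let $N_u$ be the number of steps that read $u$. These steps lie in $[u,u+D]$, so $N_u\le D+1$.

For fast $\tau$ more is true. If steps $j<j'$ read the same sample, then (5) gives
$$j'-j<\tau\operatorname{dist}(x_j,x_{j'})+1 .$$
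For consensus this is impossible, because step $j$ is a stay and the distance is at most $j'-j-1$. For diffusion it forces $j'-j<1/(1-\tau)$. Hence $N_u\le N_0$, where $N_0=1$ for consensus and $N_0=\lceil1/(1-\tau)\rceil$ for diffusion.

## 4. THE MAIN RESULTS

We begin with a sufficient condition that applies to both filters.

**Theorem 1.** Assume Conditions 1–3, let $p\ge1$, and put
$$T_0=D+h+\gamma^{-2}\log(2n),\qquad \Lambda=\log\frac{3T_0}{\gamma\nu}.$$
There is $c>0$, depending only on $p,\tau,m,q,b$, with the following property. Suppose that $\mu\Lambda\le c$. If $\tau$ is slow, suppose also that
$$\mu(D+1)\kappa^{1/s}\le c.\tag{8}$$
Then
$$\|\Psi(t,k)\|_{L_p}\le2\exp\{-c\mu\gamma T_0^{-2}(t-k)\},\qquad t\ge k\ge0 .$$

The next theorem shows that (8) cannot be improved beyond a constant factor. Fix a source node $o$ with $r=\max_i\operatorname{dist}(o,i)\ge1$, and let
$$d_i=\lfloor\tau\operatorname{dist}(o,i)\rfloor,\qquad \varphi_k^i=w_{k-d_i}\,e_{\iota(i)},\qquad w_u\ \text{i.i.d. }N(0,1).\tag{9}$$
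The map $\iota$ takes every value in $\{1,\dots,m\}$. It equals $1$ along some shortest path $o=o_0,o_1,\dots,o_r$ to a node at distance $r$.

Conditions 2 and 3 hold with $h=\delta=q=1$, $b=2$ and $D=\lfloor\tau r\rfloor$. If $m\ge2$, no sensor can identify the parameter alone.

**Theorem 2.** Let the graph be connected, with all its positive weights at least $a_0$. Let the signals be (9), with $\tau$ slow. There is $C=C(\tau,\nu,a_0)$ such that, whenever
$$\mu r\kappa^{1/s}\ge C,$$
we have, with $\Pi=D+r\lceil1/\kappa\rceil$ and $X_0=\operatorname{col}\{e_1,\dots,e_1\}$,
$$\mathbb E\|\Psi(J\Pi,0)X_0\|\ge e^{-8D}\,2^{rJ},\qquad J\ge1 .$$
In particular, the filter is not $L_p$-exponentially stable for any $p\ge1$.

*Remark 5.* Suppose that the parameter is constant, the initial error is $X_0$, and the noise is centered and independent of the regressors. Conditioning on the regressors and applying Jensen's inequality gives the same lower bound for the actual estimation error.

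Together, the two theorems determine the stable range.

**Theorem 3.** Let the graph be connected, with all its positive weights at least $a_0$, and let the signals be (9) with $m=1$. For every $p\ge1$, the order of $\mu^*$ is as follows.

| Filter and coupling | $\tau<1$ | $\tau=1$ | $\tau>1$ |
|---|---|---|---|
| Consensus, $\kappa=\mu\nu$ | $1$ | $1$ | $r^{-(\tau-1)/\tau}$ |
| Diffusion, $\kappa=\mu\nu$ | $1$ | $r^{-1/2}$ | $r^{-\tau/(\tau+1)}$ |
| Consensus, $\kappa$ fixed | $1$ | $1$ | $r^{-1}$ |
| Diffusion, $\kappa$ fixed | $1$ | $r^{-1}$ | $r^{-1}$ |

The constants in the upper and lower bounds depend only on $p$, $\tau$, $a_0$, and $\nu$ or $\kappa$.

**Proof.** When $\kappa$ is fixed, take $\nu=\kappa$.

Let $\tau$ be slow. Since $\mathbb EG_j\ge I$, we may take $\gamma=1$. Degrees are at most $1/a_0$, so $\log n=O(r)$ and $\Lambda=O(\log(r+2))$. The quantity $\mu r\kappa^{1/s}$ is of order one when $\mu\asymp r^{-s/(s+1)}$ in the case $\kappa=\mu\nu$, and when $\mu\asymp r^{-1}$ in the case of fixed $\kappa$. Below a small multiple of this value, both hypotheses of Theorem 1 hold. Above a large multiple, Theorem 2 applies.

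Let $\tau$ be fast, and choose an even integer $p'\ge pN_0$. Since $\mathbb E(1-yw_0^2)^{p'}=1-p'y+O(y^2)$, we have
$$\|1-\mu'w_0^2\|_{L_{p'}}\le1-\mu/2$$
for all $\mu$ below a constant depending only on $p'$. Now use (4), Minkowski's inequality, the independence of the $w_u$, and $N_u\le N_0$:
$$\|\Psi(t,k)\|_{L_p}\le\sum_i\mathsf E_i\prod_u(1-\mu/2)^{N_u}\le n(1-\mu/4)^{t-k}.$$
The last step holds because the steps are exposed independently, each with probability at least $1/2$. ∎

*Remark 6.* In Theorem 3, every sensor sees standard white noise and would be mean-square stable alone for $\mu<2/3$. Neither its signal law nor $\mathbb EH_k$ depends on $\tau$. Moreover, when $\kappa=\mu\nu$, the two matrices in (3) differ only by $\mu^2\nu(\mathcal L\otimes I_m)F_k$.

The distinctions in the table are therefore invisible to first-order averaging. They arise because an error travelling at speed $1/\tau$ is amplified $s$ times per hop, and pays a factor $\kappa$ for the hop. Consensus cannot amplify and hop in the same step, while diffusion can.

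*Remark 7.* The entries for slow $\tau$ remain valid for (9) with fixed $m\ge2$, provided that $n$ is bounded by a fixed power of $r$. Indeed, the standard bound $\lambda_2\ge a_0/n^2$ and Remark 3 again give $\Lambda=O(\log(r+2))$.

Finally, the logarithmic hypothesis of Theorem 1 cannot be dropped.

**Theorem 4.** There is a two-sensor system with scalar, temporally independent regressors, satisfying Conditions 1–3 with $D=0$, for which the consensus filter with $\kappa=\mu\nu$ has
$$\mu^*\asymp\frac1{\log(1/\nu)},\qquad 0<\nu\le e^{-2}.$$
The constants depend only on $p$.

**Proof.** Take $a_{12}=1$ and $\varphi_k^2=1$. Let the $\varphi_k^1$ be independent, equal to $\sqrt{R_k}$ with probability $e^{-R_k/4}$ and to zero otherwise. Here $\{R_k\}$ is a deterministic sequence of positive integers in which every positive integer has arbitrarily long runs. Conditions 1–3 hold with $\tau=1$ and $b=2$. Theorem 1 and Remark 3 give the lower bound on $\mu^*$.

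Now let $\mu=1/\log(1/\nu)$, and consider a run with $R_k=\lceil4/\mu\rceil$. On this run,
$$\pi:=e^{-R_k/4}\ge e^{-1/4}\nu>\kappa,\qquad \mathbb E|1-\kappa-\mu(\varphi_k^1)^2|\ge1-\kappa+2\pi .$$
By the triangle inequality, the components of $X_{k+1}=H_kX_k$ satisfy
$$\mathbb E\big(|X_{k+1}^1|-|X_{k+1}^2|\big)\ge(1+2\pi-2\kappa)\,\mathbb E\big(|X_k^1|-|X_k^2|\big).$$
Starting from $(1,0)^T$ at the beginning of longer and longer runs shows that $\mathbb E\|\Psi(t,k)\|$ is unbounded. ∎

*Remark 8.* This example satisfies the hypotheses of Theorem 1 of Xie and Guo (2017). As printed, that theorem chooses $\mu^*$ before $\nu$. It has to be read with $\nu$ fixed.

## 5. PROOF OF THEOREM 1

The key lemma limits how often the walk can read a given set of samples.

**Lemma 5.** Assume (5) with $\tau$ slow, and put
$$B=\max\{1,(2^{\tau+1}\kappa)^{-1/s}\},\qquad Q=2^{\tau+4}B^{s+2}.$$
For a finite set $U\subset\mathbb Z$, let $S=\sum_{u\in U}N_u$. On any time interval,
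$$\mathsf E[B^S]\le Q^{|U|}.$$
This holds both for the walk run forwards from a given initial node and for the walk run backwards from a given final node.

**Proof.** We may assume $B>1$, so that $2^\tau\kappa B^s=1/2$. Call a step a *hit* if it reads a sample in $U$. Let $f_J$ be the supremum, over time intervals and starting nodes, of
$$\mathsf E\big[B^S\,\mathbf 1\{\text{at most }J\text{ distinct samples are hit}\}\big].$$
Clearly $f_0\le1$.

Suppose that there is a hit. Consider the steps from the first hit to the last hit of the same sample, both included, and call them an *episode*. Let the episode have $\ell$ steps, $g$ of which are hops.

Its two end steps read the same sample, so the delays at their nodes differ by $\ell-1$. These nodes are at distance at most $g$. Thus (5) gives $\ell\le\tau g+2$. The episode has $\ell-g$ exposed steps for consensus and $\ell$ for diffusion. In either case it contains at most $sg+2$ hits.

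Let $\ell'=\ell-1$, and let $g'\ge g-1$ be the number of hops among the $\ell'$ steps after the first hit. Then $\ell'\le\tau g'+\tau+1$, and the episode contains at most $sg'+s+2$ hits.

The completion of the first hit is a stopping time. For fixed $\ell'$ and $g'$, the conditional probability of $g'$ hops in the next $\ell'$ steps is at most $\binom{\ell'}{g'}\kappa^{g'}$. After the episode, its sample is never hit again, so at most $J-1$ distinct samples are hit. Summing over $\ell',g'$ and using the Markov property,
$$f_J\le1+f_{J-1}\sum_{g'\ge0}\kappa^{g'}B^{sg'+s+2}\sum_{\ell'\le\tau g'+\tau+1}\binom{\ell'}{g'} .$$
Since $\sum_{\ell'\le L}\binom{\ell'}{g'}=\binom{L+1}{g'+1}\le2^{L+1}$ for integers $L$, we obtain
$$f_J\le1+2^{\tau+2}B^{s+2}f_{J-1}\sum_{g'\ge0}(2^\tau\kappa B^s)^{g'}=1+\tfrac12Qf_{J-1}.$$
Hence $f_J\le Q^J$. Take $J=|U|$.

The bounds on an episode do not depend on the direction of time. The same proof therefore applies when the steps are read in reverse order. ∎

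We next turn this into a bound that holds for every realization of the signals. Put $\bar z_u=z_u\mathbf 1\{\mu z_u>1/2\}$.

**Lemma 6.** Under Conditions 1 and 3,
$$\|\Psi(t,k)\|\le\exp\Big(\eta\sum_{u=k-D}^{t-1}\bar z_u\Big),$$
where
$$\eta=\begin{cases}2\mu\big[(D+1)/B+\log Q\big]&\text{for slow }\tau,\\ 2\mu N_0&\text{for fast }\tau.\end{cases}$$

**Proof.** Let $U$ consist of the $u\in[k-D,t-1]$ with $\bar z_u>0$, and let $Z=\sum_{u\in U}z_u$. Then $|U|\le2\mu Z$.

By (6), a factor in (4) that reads $u$ has norm at most $1$ if $u\notin U$, and at most $2\mu z_u$ if $u\in U$. For slow $\tau$, use $y\le Be^{y/B}$ and $N_u\le D+1$ to get
$$\prod_{u\in U}(2\mu z_u)^{N_u}\le B^S\exp\{2\mu(D+1)Z/B\}.$$
By Lemma 5, every column sum and every row sum of the matrix $\{\|\Psi_{li}(t,k)\|\}$ is at most $e^{\eta Z}$.

For fast $\tau$, the same conclusion follows from $y\le e^y$ and $N_u\le N_0$.

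Finally, $\|\Psi(t,k)\|$ is at most the geometric mean of the largest row sum and the largest column sum. ∎

Contraction will come from the following lemma.

**Lemma 7.** If $V_1,\dots,V_N$ are symmetric and $0\le V_j\le\frac32I$, then
$$\|(I-V_N)\cdots(I-V_1)\|\le\exp\Big\{-\frac{\lambda_{\min}(\sum_jV_j)}{28N^2}\Big\}.$$

**Proof.** Let $\zeta_j=(I-V_j)\zeta_{j-1}$, $\epsilon_j=\zeta_{j-1}^TV_j\zeta_{j-1}$ and $E=\sum_j\epsilon_j$. Then
$$\|\zeta_N\|^2\le\|\zeta_0\|^2-E/2,\qquad \|\zeta_j-\zeta_{j-1}\|^2\le\tfrac32\epsilon_j .$$
Consequently,
$$\zeta_0^TV_j\zeta_0\le2\epsilon_j+3\|\zeta_{j-1}-\zeta_0\|^2\le2\epsilon_j+\tfrac92NE .$$
Summing over $j$ gives $\lambda_{\min}(\sum_jV_j)\|\zeta_0\|^2\le7N^2E$, and the claim follows. ∎

We can now prove Theorem 1. All constants below depend only on $p,\tau,m,q,b$.

*Step 1: excited blocks.* Let $T$ be the least multiple of $h$ exceeding $D+q+C_0\gamma^{-2}\log(2n)$. Then $T\asymp T_0$. Divide $[k,t)$ into $N=\lfloor(t-k)/T\rfloor$ blocks of length $T$ and a remainder. Let $Y_a$ be the indicator that
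$$\sum_{j\in\text{block }a}G_j\ge\tfrac12\gamma TI .$$

By (7), $Y_a=1$ if every entry of every matrix $\sum_j(F_j^i-\mathbb EF_j^i)$ has modulus at most $\gamma T/(2m)$. Each entry splits into $q$ sums of independent, centered, uniformly sub-exponential variables.

We use Bernstein's inequality (Vershynin (2018), Section 2.8). For $L$ independent centered variables with $\mathbb Ee^{|\chi_j|/K_0}\le2$, it states that
$$\mathbb P\Big(\Big|\sum_j\chi_j\Big|\ge x\Big)\le2\exp\Big\{-c_0\min\Big(\frac{x^2}{LK_0^2},\frac x{K_0}\Big)\Big\},$$
with an absolute constant $c_0>0$. A union bound gives
$$\mathbb P(Y_a=0)\le2qnm^2e^{-c_1\gamma^2T}\le\tfrac12$$
once $C_0$ is large. Since $T>D+q$, the $Y_a$ with even index are independent, and so are those with odd index.

*Step 2: one block.* Let $\Psi_a$ be the transition matrix of block $a$, and let $Z_a$ be the corresponding sum of the $\bar z_u$ in Lemma 6. Put $\rho=\mu\gamma/(224T)$.

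If $Z_a=0$, then $\mu\|F_j\|\le1/2$ throughout the block. For consensus, apply Lemma 7 to the $T$ matrices $\mu F_j+\kappa\mathcal L\otimes I_m$. For diffusion, apply it to the $2T$ alternating matrices $\mu F_j$ and $\kappa\mathcal L\otimes I_m$. Since $\kappa\ge\mu\nu$, this yields $\|\Psi_a\|\le e^{-\rho Y_a}$.

If $Z_a>0$, then $2\mu Z_a>1\ge\rho$, and we use Lemma 6. In both cases,
$$\|\Psi_a\|\le\exp\{(\eta+2\mu)Z_a-\rho Y_a\}.$$
Lemma 6 also covers the remainder. Each sample enters at most two of the pieces, so
$$\|\Psi(t,k)\|\le\exp\Big\{2(\eta+2\mu)\sum_{u=k-D}^{t-1}\bar z_u-\rho\sum_{a=1}^NY_a\Big\}.\tag{10}$$

*Step 3: expectations.* For slow $\tau$,
$$B^{-1}\le(2^{\tau+1}\kappa)^{1/s},\qquad \log Q=O\big(\Lambda+\log(1/\mu)\big).$$
Therefore, for slow or fast $\tau$, taking $c$ small ensures that
$$6pq(\eta+2\mu)\le\alpha/2,\qquad 3p\rho\le1 .$$

By Remark 2, $\mathbb Ee^{\alpha\bar z_u/2}\le1+\varepsilon$, where $\varepsilon=Ke^{-\alpha/(4\mu)}$. Hölder's inequality over the $q$ residue classes gives
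$$\mathbb E\exp\Big\{6p(\eta+2\mu)\sum_{u=k-D}^{t-1}\bar z_u\Big\}\le e^{\varepsilon(t-k+D)}.$$
Also, $\mathbb Ee^{-3p\rho Y_a}\le e^{-3p\rho/4}$. Apply Hölder's inequality to (10) with three factors: the samples, the even blocks and the odd blocks. We obtain
$$\|\Psi(t,k)\|_{L_p}\le\exp\{\varepsilon(t-k+D)-\rho N/4\}.$$

Because $\mu\Lambda\le c$, for small $c$ we have
$$\varepsilon\le\frac{8K\mu}{\alpha}\,e^{-\alpha\Lambda/(8c)}\le\frac{\rho}{8T}.$$
Using $D\le T$ and $N\ge(t-k)/T-1$, we conclude that
$$\|\Psi(t,k)\|_{L_p}\le2e^{-\rho(t-k)/(8T)}.$$
This proves Theorem 1. ∎

## 6. PROOF OF THEOREM 2

Large samples make the factors in (4) negative, so different paths could cancel. The following Remez-type inequality removes this difficulty.

**Lemma 8.** If $w\sim N(0,1)$ and $f$ is a polynomial of degree at most $N$, where $N\ge1$, then
$$\mathbb E|f(w^2)|\ge100^{-N}|f(-N)| .$$

**Proof.** Expand $f$ in Legendre polynomials:
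$$f(y)=\sum_{j=0}^N(2j+1)\,c_j\,P_j(2y/N-1).$$
We use the classical bounds $|P_j|\le1$ on $[-1,1]$ and $|P_j(-3)|\le(3+\sqrt8)^j\le6^j$. The first gives $|c_j|\le N^{-1}\int_0^N|f|$.

On $(0,N]$, the density of $w^2$ is at least $e^{-N/2}/\sqrt{2\pi N}$. Hence
$$|f(-N)|\le(N+1)^2\,6^N\sqrt{2\pi}\,e^{N/2}\,\mathbb E|f(w^2)|.$$
The constant is at most $(24\sqrt{2\pi e})^N<100^N$. ∎

We now prove Theorem 2. Take $C\ge1$, so that $\mu r\ge1$.

Under (9), the first coordinates of the errors evolve on their own. They obey the scalar version of (3), with $F_k^i=y_{k-d_i}$ if $\iota(i)=1$ and $F_k^i=0$ otherwise, where $y_u=w_u^2$. Let $\Xi$ be the first coordinate at node $o$ of $\Psi(J\Pi,0)X_0$.

The quantity $\Xi$ is a polynomial in the $y_u$, $-D\le u<J\Pi$. Each $H_k$ is affine in $y_u$, and $y_u$ enters only at the $r+1$ times $u+\lfloor\tau l\rfloor$, $0\le l\le r$. So the degree in each variable is at most $r+1$.

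*Step 1: removing the signs.* Call $u$ a *burst sample* if $u=j\Pi+j'$ with $0\le j<J$ and $0\le j'<\lceil\tau\rceil$. Let $\widetilde\Xi$ be obtained from $\Xi$ by setting $y_u=-(r+1)$ at every burst sample. Applying Lemma 8 to these variables one at a time gives
$$\mathbb E|\Xi|\ge100^{-(r+1)\lceil\tau\rceil J}\,\mathbb E|\widetilde\Xi| .\tag{11}$$

Let $\mathcal E$ be the event that $y_u\le1/(4\mu)$ for all the remaining variables. Each of these inequalities has probability at least $e^{-8\mu}$. For $\mu\le1/8$ this follows from Markov's inequality, and for $1/8<\mu\le1$ from $\mathbb P(|w_0|\le1/2)>e^{-1}$. Hence
$$\mathbb P(\mathcal E)\ge e^{-8\mu(J\Pi+D)}.\tag{12}$$

On $\mathcal E$, every factor in the expansion (4) of $\widetilde\Xi$ is positive. At the nodes $o_0,\dots,o_r$, a burst sample contributes a factor at least $\mu r\ge1$. Any other sample contributes
$$1-\mu'y_u\ge e^{-4\mu y_u}.$$
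Since $\mathbb E[y_u\mid\mathcal E]\le1$, Jensen's inequality shows that, along any fixed path, the product of these other factors has conditional mean at least $e^{-4\mu J\Pi}$. By positivity, we may bound $\widetilde\Xi$ from below by keeping any family of paths.

*Step 2: following the signal.* In each period $[j\Pi,(j+1)\Pi)$, the paths we keep start at $o$ and move as follows. For $0\le l<r$, put
$$\Delta_l=\lfloor\tau(l+1)\rfloor-\lfloor\tau l\rfloor\in[1,\lceil\tau\rceil].$$
The path arrives at $o_l$ at time $j\Pi+\lfloor\tau l\rfloor$, stays $\Delta_l-1$ times, and then hops to $o_{l+1}$.

This outward trip takes $D$ steps and has probability at least $2^{-D}(\kappa a_0)^r$. Every exposed step on it reads a burst sample. There are $D-r$ such steps for consensus and $D$ for diffusion, so at least $sr-1$ in both cases.

*Step 3: returning slowly.* The rest of the period consists of $r$ windows of $L=\lceil1/\kappa\rceil$ steps. In each window we require exactly one hop, at any time, to the preceding node of the path $o_0,\dots,o_r$. For one window this has probability at least
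$$L\kappa a_0(1-\kappa)^{L-1}\ge a_0(1-\kappa)^{1/\kappa}\ge a_0/4 .$$
The return thus costs only a constant factor per edge, and the path ends the period at $o$.

*Step 4: the growth factor.* Combining (11), (12) and the contributions of these paths, we get $\mathbb E|\Xi|\ge e^{-8\mu D}\,\Gamma^J$, where
$$\Gamma=100^{-(r+1)\lceil\tau\rceil}\,e^{-12\mu\Pi}\,2^{-D}\Big(\frac{\kappa a_0^2}{4}\Big)^r(\mu r)^{sr-1}.$$
Now $D\le\tau r$ and $\mu r\le2^r$. Since $\kappa\ge\mu\nu$, we also have $\mu\Pi\le r(\tau+1+1/\nu)$. It follows that
$$\Gamma\ge\big[c_2\,\kappa(\mu r)^s\big]^r$$
for some $c_2=c_2(\tau,\nu,a_0)>0$. Choosing $C\ge1$ with $c_2C^s\ge2$ gives $\Gamma\ge2^r$. This proves Theorem 2. ∎

## 7. CONCLUDING REMARKS

For a travelling scalar white Gaussian signal on graphs with edge weights bounded below, we have determined the stable gain range of consensus and diffusion LMS up to constant factors. The small-gain theorem of Xie and Guo (2017) cannot be made uniform in the size of the network, even when every sensor sees white noise. For this signal the loss is a power of the radius, fixed by the propagation speed and the strategy. It disappears when the signal is fast. Several questions remain open:

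- Finding the leading constants in Theorem 3.
- Extending Theorem 1 to $\phi$-mixing sources with infinite filters. Lemma 6 uses only (5) and an envelope of the form (6), so the main task is to replace the independence of the blocks.
- Finding the exponents for directed or time-varying graphs, and for several exchanges of messages per sample.
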